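\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{\textbf{The Integrality Gap of the Service Rate Region}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
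Alfarano, K\i l\i\c{c}, Ravagnani and Soljanin proved that every rational point of the service rate region of a linear code is attained by an integer allocation over sufficiently many uses of the system. We determine how much of the region can be lost when the number of uses is a given integer $s$ and all recovery sets are allowed. In the worst case over codes of dimension $k$, the region must be shrunk by a factor between $k^{1/(s+1)}/9$ and $6k^{1/(s+1)}$ before all its points with denominator $s$ have integer allocations. The lower bound comes from systematic Reed--Muller codes, and the upper bound holds for every length and every field. For a single use, the factor lies between $\sqrt{k/2}-2$ and $\sqrt k+2$. We also show that the number of uses needed to guarantee a fixed factor $\gamma>1$ is $(1+o(1))\ln k/(\ln\gamma-1+1/\gamma)$ as $k\to\infty$.
\end{abstract}

\section*{Introduction}

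A coded storage system keeps $k$ data objects on $n$ servers, and each object can be decoded from several sets of servers. Its \emph{service rate region} consists of the request rates that can be distributed among these sets without overloading any server~\cite{aktas}. The region is a polytope, and much is known about it for particular codes, including MDS codes, Reed--Muller codes and codes supporting designs; see \cite{lyMDS,lyRM,lyDesigns,yadav}.

The definition allows a request to be split into arbitrary fractions. If each request must go to a single set of servers, one obtains the setting of batch codes~\cite{ishai}. This connection was made in~\cite{kazemi}, where it is pointed out that an integer point of the region is not guaranteed to have an integer allocation. Alfarano, K\i l\i\c{c}, Ravagnani and Soljanin~\cite[Theorem~3.3]{AKRS} showed that the two models agree in the limit: each rational point of the region is attained by an integer allocation over $s$ uses of the system, for some $s$. Their theorem gives no guarantee for a prescribed $s$. They also observed that availability $t$ forces the region to contain a simplex of size $t+1$, and it is natural to ask for a converse.

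General rounding theorems give partial answers. Randomized rounding~\cite{RT} loses a factor that grows with $n$. Minimal recovery sets have at most $k$ elements, and methods based on the Lov\'asz Local Lemma use this to remove the dependence on $n$; see \cite{LLRS,HS}. They lose a factor $1+O(\sqrt{\ln k/s})$ when $s$ is large compared to $\ln k$. For $s=1$, however, no method that uses only the sizes of the recovery sets can lose less than a factor of order $k$ (Example~\ref{ex:plane}). The closest result of another kind is due to Chekuri, Khanna and Shepherd~\cite{CKS}. They proved that the maximum edge-disjoint paths problem in an undirected graph with $v$ vertices has integrality gap $O(\sqrt v)$. That result concerns graphic matroids, and it serves a fraction of the requests rather than all of them.

\bigskip

\noindent\textbf{Contributions.}\,
Let $\Gamma(k,s)$ be the factor by which the service rate region of a $k$-dimensional linear code must be shrunk, in the worst case, so that all its points with denominator $s$ are attained in $s$ uses. Every recovery set may be used. We prove that
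\[
\tfrac19\,k^{1/(s+1)}\le\Gamma(k,s)\le 6\,k^{1/(s+1)}
\qquad\text{and}\qquad
\sqrt{k/2}-2\le \Gamma(k,1)\le\sqrt k+2 .
\]
The lower bounds are given by binary codes. The upper bounds rest on a rounding method that chooses recovery sets at random and then uses linear dependencies to route around the overloaded servers. The method applies to every matroid.

It follows that a code whose region contains the simplex of size $t(\sqrt k+2)$ serves any $t$ requests from disjoint sets. In this converse to the availability bound of~\cite{AKRS}, the order $\sqrt k$ cannot be lowered: systematic self-dual Reed--Muller codes support a simplex of size $\sqrt k+1$ but do not have availability~$2$.

Finally, for fixed $\gamma>1$ and $k\to\infty$, we find the smallest $s$ with $\Gamma(k,s)\le\gamma$ up to a factor $1+o(1)$. An upper bound of order $\ln k$ already follows from \cite{LLRS,HS}. Our contribution here is the leading constant, together with binary codes that attain it.

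The paper is structured as follows. Section~\ref{sec:model} fixes the model and states the two main theorems. Section~\ref{sec:weight} assigns weights to the servers, and Section~\ref{sec:inner} uses them to prove the upper bounds. Section~\ref{sec:codes} constructs codes with large gap. Section~\ref{sec:uses} treats the number of uses. The appendix recalls the facts we need about matroids and Reed--Muller codes.

\section{System Model and Main Results}\label{sec:model}

We follow the notation of~\cite{AKRS}. Throughout, $G\in\F_q^{k\times n}$ has rank $k$ and no zero column, and $n>k\ge2$. The elements of $[n]=\{1,\dots,n\}$ are the \textbf{servers}. For $A\subseteq[n]$, we write $\spn A$ for the span of the columns indexed by $A$.

\subsection{Fractional and Integer Allocations}

A set $R\subseteq[n]$ is a \textbf{recovery set} for object $i\in[k]$ if $\spn R$ contains the standard basis vector $e_i$.

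\begin{definition}
The \textbf{service rate region} $\Lambda(G)$ consists of all $\lambda\in\R^k$ that admit real numbers $\lambda_{i,R}\ge0$, one for each object $i$ and each of its recovery sets $R$, with
\[
\sum_R\lambda_{i,R}=\lambda_i\quad\text{for all } i\in[k],
\qquad
\sum_{i}\sum_{R\ni\nu}\lambda_{i,R}\le1\quad\text{for all }\nu\in[n].
\]
For an integer $s\ge1$, the \textbf{one-shot region} $\Lambda_1(G,s)$ consists of all $\lambda\in\frac1s\Z_{\ge0}^k$ with the following property. One can list $s\lambda_i$ recovery sets for each object $i$, with repetitions allowed, so that every server lies in at most $s$ of the listed sets.
\end{definition}

The integer $s$ can be read as the number of uses of the system or as the capacity of a server. The region $\Lambda(G)$ is a down-monotone polytope, and $\bigcup_s\Lambda_1(G,s)=\Lambda(G)\cap\Q^k$; see \cite[Theorems~2.3 and~3.3]{AKRS}. We measure how much of $\Lambda(G)$ a single term of this union covers.

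\begin{definition}
The \textbf{integrality gap} $\Gamma(G,s)$ is the infimum of all $\gamma\ge1$ such that
\begin{equation}\label{eq:inner}
\tfrac1\gamma\Lambda(G)\cap\tfrac1s\Z^k\ \subseteq\ \Lambda_1(G,s).
\end{equation}
We let $\Gamma(k,s)$ be the supremum of $\Gamma(G,s)$ over all $q$, $n$ and $G\in\F_q^{k\times n}$. The supremum over binary matrices is denoted by $\Gamma_2(k,s)$.
\end{definition}

\begin{remark}\label{rem:witness}
Since $\Lambda(G)$ is down-monotone, $\Gamma(G,s)\ge\gamma$ holds as soon as some $\lambda\in\frac1s\Z^k$ satisfies $\gamma\lambda\in\Lambda(G)$ and $\lambda\notin\Lambda_1(G,s)$. Both properties are preserved if we replace $G$ by its block-diagonal sum with an identity matrix and pad $\lambda$ with zeros. An example in dimension $k_0$ therefore gives one in every dimension $k\ge k_0$.
\end{remark}

\subsection{Statement of the Results}

Our first theorem determines the worst-case gap up to an absolute constant.

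\begin{theorem}\label{thm:A}
For all $k\ge2$ and $s\ge1$, the following hold.
\begin{enumerate}
\item $\frac19\,k^{1/(s+1)}\le\Gamma_2(k,s)\le\Gamma(k,s)\le6\,k^{1/(s+1)}$.
\item $\sqrt{k/2}-2\le\Gamma_2(k,1)\le\Gamma(k,1)\le\sqrt k+2$.
\end{enumerate}
\end{theorem}

The gap is thus bounded for $s\ge\ln k$. To describe how it approaches $1$, we use the function
\[
\varphi(\gamma)=\ln\gamma-1+1/\gamma,
\]
which is an increasing bijection from $[1,\infty)$ to $[0,\infty)$.

\begin{theorem}\label{thm:B}
There is an absolute constant $C$ such that, for all $k\ge3$ and $s\ge2$,
\[
\frac{\ln k-C\ln(s\ln k)}{s+2}\le\varphi\bigl(\Gamma_2(k,s)\bigr)\le\varphi\bigl(\Gamma(k,s)\bigr)\le\frac{\ln(ks)}{s}.
\]
\end{theorem}

The limit theorem of~\cite{AKRS} remains true when only some of the recovery sets are permitted. Theorem~\ref{thm:A} does not, so its proof has to use the linear structure.

\begin{example}\label{ex:plane}
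Let $k-1$ be a prime power. Take an MDS matrix with $k$ rows whose columns are indexed by the $k^2-k+1$ points of a projective plane of order $k-1$. Each line indexes a basis and is a recovery set. If only lines are permitted, then giving each line rate $1/k$ serves the first object at a rate above $k-1$. Since any two lines meet, two requests cannot be served in one use. The gap of this restricted system is at least $(k-1)/2$.
\end{example}

\section{The Weight of a Server}\label{sec:weight}

In this section we give each server a weight, which is small if the server can be replaced in many disjoint ways. The weight is a version of the reciprocal edge strength of Bencz\'ur and Karger~\cite{BK}; see~\cite{quanrud} for matroids. Lemma~\ref{lem:weight} is standard in that context, and we prove the form we need.

\begin{definition}
Let $j\ge1$. A set $A\subseteq[n]$ is \textbf{$j$-strong} if it has $j$ pairwise disjoint subsets that each span $\spn A$. In particular, the empty set is $j$-strong.
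\end{definition}

Suppose that $A$ and $A'$ are $j$-strong, with spanning subsets $C_1,\dots,C_j$ and $C'_1,\dots,C'_j$. The sets $C_i\cup(C_i'\setminus A)$ are pairwise disjoint and each spans $\spn{A\cup A'}$. Hence $A\cup A'$ is $j$-strong, which justifies the next notation.

\begin{notation}
For $Z\subseteq[n]$, let $K_j(Z)$ be the largest $j$-strong subset of $Z$. We have $Z=K_1(Z)\supseteq K_2(Z)\supseteq\cdots$ and $K_{n+1}(Z)=\emptyset$. The \textbf{weight} of a server $\nu$ in $Z$ is
\[
w_Z(\nu)=\begin{cases}1/j&\text{if }\nu\in K_{j-1}(Z)\setminus K_j(Z)\text{ for some }j\ge2,\\ 0&\text{if }\nu\notin Z.\end{cases}
\]
\end{notation}

\begin{lemma}\label{lem:weight}
Let $Z\subseteq Z'\subseteq[n]$. The following hold.
\begin{enumerate}
\item If $\nu\in Z$, then $w_Z(\nu)\ge w_{Z'}(\nu)$.
\item $\sum_\nu w_Z(\nu)<k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part follows from $K_j(Z)\subseteq K_j(Z')$. For the second, we may assume $Z\neq\emptyset$. Write $K_j=K_j(Z)$ and fix $j\ge2$. For $A\subseteq K_{j-1}\setminus K_j$ put $\rho(A)=\dim\spn{A\cup K_j}-\dim\spn{K_j}$, which is a matroid rank function.

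We claim that $|A|<j\rho(A)$ whenever $A\ne\emptyset$. If $A$ is a minimal counterexample, then $|A'|\le j\rho(A')$ for all $A'\subsetneq A$, and so
\[
|A\setminus A'|\ge j\bigl(\rho(A)-\rho(A')\bigr)\qquad\text{for all }A'\subseteq A.
\]
By Theorem~\ref{thm:edmonds}, the set $A$ contains $j$ disjoint bases of $\spn{A\cup K_j}/\spn{K_j}$. Joining them to $j$ disjoint spanning subsets of $K_j$ shows that $A\cup K_j$ is $j$-strong. This contradicts the maximality of $K_j$.

By the claim, each nonempty layer $K_{j-1}\setminus K_j$ has total weight less than $\dim\spn{K_{j-1}}-\dim\spn{K_j}$. Summing over $j$ gives $\sum_\nu w_Z(\nu)<\dim\spn Z\le k$.
\end{proof}

\section{Inner Bounds for the One-Shot Region}\label{sec:inner}

This section proves the upper bounds of Theorems~\ref{thm:A} and~\ref{thm:B}. Both follow from a rounding theorem in which the chosen sets may be modified afterwards.

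\begin{definition}
An \textbf{$s$-rerouting} of sets $R_1,\dots,R_m\subseteq[n]$ is a list $B_1,\dots,B_m\subseteq[n]$ such that $\spn{R_j}\subseteq\spn{B_j}$ for all $j$ and every server lies in at most $s$ of the sets $B_j$.
\end{definition}

\begin{theorem}\label{thm:round}
Let $s\ge1$ and $\gamma\ge1$ satisfy one of the conditions
\[
\text{(a)}\quad \gamma\ge s\,(k/s!)^{1/(s+1)}+2s,
\qquad\qquad
\text{(b)}\quad s\ge2\ \text{ and }\ s\varphi(\gamma)\ge\ln(ks).
\]
Let $R_1,\dots,R_m$ be independent random subsets of $[n]$ with $\sum_j\PP(\nu\in R_j)\le s/\gamma$ for all $\nu\in[n]$. Then $R_1,\dots,R_m$ have an $s$-rerouting with positive probability.
\end{theorem}

We derive the consequences first and prove the theorem afterwards.

\begin{corollary}\label{cor:inner}
If (a) or (b) holds, then so does the inclusion~\eqref{eq:inner}. In particular, the upper bounds of Theorems~\ref{thm:A} and~\ref{thm:B} hold.
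\end{corollary}

\begin{proof}
Let $\lambda\in\frac1s\Z^k$, and let $\{x_{i,R}\}$ be an allocation showing that $\gamma\lambda\in\Lambda(G)$. Create $s\lambda_i$ requests for each object $i$. Independently of the others, each of them chooses the recovery set $R$ with probability $x_{i,R}/(\gamma\lambda_i)$. The expected number of chosen sets containing a given server is at most $s/\gamma$. By Theorem~\ref{thm:round}, some outcome has an $s$-rerouting. Each set in the rerouting is a recovery set for the corresponding request, so $\lambda\in\Lambda_1(G,s)$.

Condition (b) gives the upper bound of Theorem~\ref{thm:B}, and condition (a) with $s=1$ gives $\Gamma(k,1)\le\sqrt k+2$. Now put $\kappa=k^{1/(s+1)}$. Every integer $s\ge1$ satisfies $s^{1/s}\le3^{1/3}<4/e$, and hence
\[
s^{s+1}/s!\le se^s\le4^s .
\]
If $s\le\kappa$, then (a) holds for $\gamma=6\kappa$. If $s>\kappa$, then $s\ge2$ and (b) holds for $\gamma=4k^{1/s}$, because $s\varphi(\gamma)\ge\ln k+s\ln(4/e)\ge\ln(ks)$. In this case $\gamma=4\kappa\cdot\kappa^{1/s}\le4\cdot3^{1/3}\kappa<6\kappa$.
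\end{proof}

As in~\cite{AKRS}, let $\delta(G)$ be the largest real number with $\delta(G)e_i\in\Lambda(G)$ for all $i$. A systematic matrix has \textbf{availability} $t$ if every object has $t+1$ pairwise disjoint recovery sets. This implies $\delta(G)\ge t+1$; see \cite[Section~4]{AKRS}. We obtain the following converse.

\begin{corollary}\label{cor:batch}
Let $t\ge1$ be an integer with $\delta(G)\ge t(\sqrt k+2)$. Then any $t$ requests, for equal or distinct objects, have pairwise disjoint recovery sets. In particular, if $G$ is systematic, then it has availability $t-1$.
\end{corollary}

\begin{proof}
By convexity, $(\sqrt k+2)\lambda\in\Lambda(G)$ for all $\lambda\in\Z^k_{\ge0}$ with $\sum_i\lambda_i=t$. Apply Corollary~\ref{cor:inner} with $s=1$.
\end{proof}

\subsection{A Criterion for Rerouting}

\begin{notation}\label{not:phi}
Given $R_1,\dots,R_m\subseteq[n]$, let $I(\nu)=\{j\in[m]\mid\nu\in R_j\}$. We call $\nu$ \textbf{overloaded} if $|I(\nu)|>s$. For $I\subseteq[m]$, let
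\[
Z_I=[n]\setminus\bigcup_{j\notin I}R_j=\{\nu\in[n]\mid I(\nu)\subseteq I\}
\]
be the set of servers that no request outside $I$ has chosen. Finally, put
\[
\Phi=\sum_{\nu\text{ overloaded}}|I(\nu)|\cdot w_{Z_{I(\nu)}}(\nu).
\]
\end{notation}

The set $Z_I$ does not depend on the choices of the requests in $I$. This will allow us to bound the expectation of $\Phi$. The next lemma is deterministic.

\begin{lemma}\label{lem:reroute}
If $\Phi<1$, then $R_1,\dots,R_m$ have an $s$-rerouting. It can be chosen so that every server $\nu$ with $I(\nu)=\emptyset$ is used at most once.
\end{lemma}

\begin{proof}
We start by ordering the requests. We claim that every nonempty $J\subseteq[m]$ contains an index $j$ such that
\begin{equation}\label{eq:peel}
\text{all overloaded servers in }R_j\cap Z_J\text{ belong to }K_{|J|}(Z_J).
\end{equation}
Otherwise, for each $j\in J$ there is an overloaded server $\nu_j\in R_j\cap Z_J$ outside $K_{|J|}(Z_J)$. Then $I(\nu_j)\subseteq J$, so $\nu_j\in Z_{I(\nu_j)}\subseteq Z_J$. By Lemma~\ref{lem:weight},
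\[
w_{Z_{I(\nu_j)}}(\nu_j)\ge w_{Z_J}(\nu_j)\ge1/|J|.
\]
Now $\Phi$ is the sum of $w_{Z_{I(\nu)}}(\nu)$ over all pairs $(j,\nu)$ with $\nu\in R_j$ overloaded. The $|J|$ distinct pairs $(j,\nu_j)$ give $\Phi\ge1$, a contradiction.

Apply the claim to $J=[m]$, give the resulting request the number $m$, remove it from $J$, and repeat. After this renumbering, \eqref{eq:peel} holds for $J=[\ell]$ and $j=\ell$, for every $\ell\in[m]$. Put
\[
S_\ell=K_\ell(Z_{[\ell]}),\qquad U_\ell=S_\ell\cup\dots\cup S_m,\qquad U_{m+1}=\emptyset.
\]
If $\nu$ is overloaded and $\ell=\max I(\nu)$, then $\nu\in R_\ell\cap Z_{[\ell]}$ and hence $\nu\in S_\ell$. So $U_1$ contains all overloaded servers.

Choose pairwise disjoint subsets $C_{\ell,1},\dots,C_{\ell,\ell}$ of $S_\ell$ that each span $\spn{S_\ell}$, and define
\[
B_j=(R_j\setminus U_j)\ \cup\ \bigcup_{\ell=j}^m\bigl(C_{\ell,j}\setminus U_{\ell+1}\bigr).
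\]
Let $j\le\ell\le m$ and suppose that $\spn{B_j}$ contains $\spn{U_{\ell+1}}$. Then it also contains $\spn{C_{\ell,j}}=\spn{S_\ell}$, and hence $\spn{U_\ell}$. Downward induction on $\ell$ gives $\spn{U_j}\subseteq\spn{B_j}$, and therefore $\spn{R_j}\subseteq\spn{B_j}$.

It remains to count the sets $B_j$ that contain a given server $\nu$. If $\nu\notin U_1$, then $\nu$ is not overloaded and lies in $B_j$ only for $j\in I(\nu)$. If $\nu\in U_1$, let $\ell$ be the largest index with $\nu\in S_\ell$. Since $S_\ell\subseteq Z_{[\ell]}$, every $j\in I(\nu)$ satisfies $j\le\ell$ and thus $\nu\in U_j$. Hence $\nu$ lies in none of the sets $R_j\setminus U_j$. Moreover, $\nu\in C_{\ell',j}\setminus U_{\ell'+1}$ forces $\ell'=\ell$, and the sets $C_{\ell,j}$ are pairwise disjoint. So $\nu$ lies in at most one $B_j$.
\end{proof}

\subsection{Random Recovery Sets}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
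Let $p=s/\gamma$. When a server $\nu$ is fixed, we write $p_j=\PP(\nu\in R_j)$, so that $\sum_jp_j\le p$.

Assume (a), which implies $p<1/2$. Fix $\nu\in[n]$ and $I\subseteq[m]$. The random variable $w_{Z_I}(\nu)$ is independent of $(R_j)_{j\in I}$, and it vanishes unless $I(\nu)\subseteq I$. Hence
\[
\E\bigl[\mathbf 1_{I(\nu)=I}\;w_{Z_I}(\nu)\bigr]=\E\bigl[w_{Z_I}(\nu)\bigr]\prod_{j\in I}p_j .
\]
On the other hand, suppose that $\nu\in Z_I$ and that $\nu\notin R_j$ for all $j\in I$. Then $\nu\in Z_\emptyset\subseteq Z_I$, and Lemma~\ref{lem:weight} gives $w_{Z_\emptyset}(\nu)\ge w_{Z_I}(\nu)$. By the same independence,
\[
\E\bigl[w_{Z_\emptyset}(\nu)\bigr]\ge\E\bigl[w_{Z_I}(\nu)\bigr]\prod_{j\in I}(1-p_j).
\]
The contribution of $\nu$ to $\E[\Phi]$ is therefore at most $\E[w_{Z_\emptyset}(\nu)]$ times
\[
\sum_{|I|>s}|I|\prod_{j\in I}\frac{p_j}{1-p_j}
\ \le\ \sum_{i>s}\frac{X^i}{(i-1)!}
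\ \le\ \frac{X^{s+1}}{s!\,(1-X)}
\ \le\ \frac1{s!}\Bigl(\frac X{1-X}\Bigr)^{s+1},
\]
where $X=p/(1-p)<1$. Since $(1-X)/X=1/p-2\ge(k/s!)^{1/(s+1)}$, the last expression is at most $1/k$. By Lemma~\ref{lem:weight},
\[
\E[\Phi]\le\frac1k\,\E\Bigl[\sum_\nu w_{Z_\emptyset}(\nu)\Bigr]<1 .
\]
Thus $\Phi<1$ with positive probability, and Lemma~\ref{lem:reroute} applies.

Now assume (b). Here we set aside one unit of capacity on each server. Consider the matrix $(G\mid G)$, regard the sets $R_j$ as subsets of its first half, and let $E'$ be its second half. Denote by $\nu'\in E'$ the copy of a server $\nu$. We use Notation~\ref{not:phi} for this matrix, with $s-1$ in place of $s$.

We always have $E'\cup\{\nu\}\subseteq Z_{I(\nu)}$. If $\nu'\in K_j(E')$, then $K_j(E')\cup\{\nu\}$ is $j$-strong. It follows that $w_{Z_{I(\nu)}}(\nu)\le w_{E'}(\nu')$. Furthermore, $Y=|I(\nu)|$ satisfies
\[
\E[Y\mathbf 1_{Y\ge s}]\le\E[Y\gamma^{Y-s}]
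=\gamma^{1-s}\sum_jp_j\prod_{i\ne j}\bigl(1+p_i(\gamma-1)\bigr)
\le\gamma^{1-s}p\,e^{p(\gamma-1)}=se^{-s\varphi(\gamma)}\le\frac1k .
\]
So $\E[\Phi]\le\frac1k\sum_\nu w_{E'}(\nu')<1$. With positive probability, Lemma~\ref{lem:reroute} gives a rerouting that uses each $\nu$ at most $s-1$ times and each $\nu'$ at most once. Identifying $\nu'$ with $\nu$ yields an $s$-rerouting for $G$.
\end{proof}

\begin{remark}
The proofs use only rank and span, so Theorem~\ref{thm:round} holds in every loopless matroid of rank $k$. For example, consider pairs of vertices in an undirected multigraph with $v$ vertices. Suppose that one unit of flow can be sent between each pair so that every edge carries at most $1/(\sqrt v+2)$ in total. Then \emph{all} the pairs can be joined by edge-disjoint paths.
\end{remark}

\section{Codes with Large Integrality Gap}\label{sec:codes}

In this section we prove the lower bounds of Theorem~\ref{thm:A}. In contrast with Example~\ref{ex:plane}, we must control all recovery sets of the code. Parity arguments make this possible.

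\subsection{Reed--Muller Codes}

The first part of the next proposition is an instance of the design argument of~\cite{lyDesigns}. The second part multiplies dual codewords, as is done in multiplicative secret sharing~\cite{CDM} and in bounds for PIR codes~\cite{RV}.

\begin{proposition}\label{prop:RM}
Let $r,s\ge1$ and $M=(s+1)r+1$. Let $G$ be a systematic generator matrix of $\mathrm{RM}(r,M)^\perp$, for a suitable order of the coordinates. The following hold.
\begin{enumerate}
\item $\delta(G)\ge2^r+1$.
\item $\frac{2s+1}{s}\,e_i\notin\Lambda_1(G,s)$ for every object $i$.
\end{enumerate}
In particular, $\Gamma(G,s)\ge s(2^r+1)/(2s+1)>2^r/3$.
\end{proposition}

\begin{proof}
The servers are the points of $\F_2^M$. A set of columns sums to zero if and only if its indicator function has degree at most $r$. Since $r<M$, no column is zero. Let $P$ be the systematic server of object $i$.

If $H$ is an affine subspace of codimension $r$ through $P$, then $H\setminus\{P\}$ is a recovery set. Each point other than $P$ lies in a fraction $(2^{M-r}-1)/(2^M-1)\le2^{-r}$ of these subspaces. We can therefore spread rate $2^r$ uniformly over them and add rate $1$ on $\{P\}$. This proves the first part.

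Consider $2s+1$ recovery sets for object $i$. If $P$ lies in at most $s$ of them, then there are $s+1$ that avoid $P$, say $R_1,\dots,R_{s+1}$. For each of these there is a polynomial $f_j$ of degree at most $r$, with $f_j(P)=1$ and support contained in $R_j\cup\{P\}$. The product $f_1\cdots f_{s+1}$ has degree at most $M-1$, so its support has even size. This support contains $P$, and hence also a second point. That point lies in all of $R_1,\dots,R_{s+1}$, which proves the second part.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:A}, part 1]
Let $r\ge0$ be the largest integer with $2^{(s+1)r+1}\le k$. Then
\[
2^r>\tfrac12(k/2)^{1/(s+1)}>\tfrac13k^{1/(s+1)}.
\]
If $r=0$, the claimed bound is less than $1$ and holds trivially. Otherwise the code of Proposition~\ref{prop:RM} has dimension less than $2^M\le k$, and Remark~\ref{rem:witness} gives $\Gamma_2(k,s)\ge2^r/3$.
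\end{proof}

\begin{example}\label{ex:selfdual}
For $s=1$, the code of Proposition~\ref{prop:RM} is the self-dual code $\mathrm{RM}(r,2r+1)$, with $k=4^r$ and $n=2k$. We have $\delta(G)\ge\sqrt k+1$, yet no object has three pairwise disjoint recovery sets. So the factor $\sqrt k+2$ in Corollary~\ref{cor:batch} cannot be replaced by $(\sqrt k+1)/3$, even in the statement about availability.
\end{example}

Over large fields, a gap of this order persists when the number of requests is arbitrarily large.

\begin{proposition}
Let $r,t\ge1$ and $k=4^r$. For every sufficiently large power $q$ of $2$, there is $G\in\F_q^{k\times2kt}$ with $t(\sqrt k+1)e_1\in\Lambda(G)$ and $(4t+1)e_1\notin\Lambda_1(G,1)$.
\end{proposition}

\begin{proof}
Let $G_0$ be the matrix of Example~\ref{ex:selfdual}. Put $G=(T_1G_0\mid\dots\mid T_tG_0)$, where each $T_a$ is a $k\times k$ matrix whose first column is $e_1$ and whose other entries are indeterminates.

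Consider sets $A_1,\dots,A_t$ of columns of $G_0$ with $\sum_a|A_a|<k$, each of which is independent and does not span $e_1$. Some specialization of the $T_a$ maps the chosen columns to distinct vectors among $e_2,\dots,e_k$. Hence the matrix formed by $e_1,T_1A_1,\dots,T_tA_t$ has a maximal minor that is a nonzero polynomial. For large $q$, we can specialize the indeterminates in $\F_q$ so that these finitely many minors and all $\det T_a$ are nonzero.

Each block of $G$ then has the same recovery sets for the first object as $G_0$, which gives $t(\sqrt k+1)e_1\in\Lambda(G)$. By the choice of the $T_a$, a minimal recovery set for the first object either lies in one block or has $k$ elements. A family of disjoint recovery sets has at most $2t$ members of each kind.
\end{proof}

\subsection{Two Requests}

We now improve the constant for $s=1$. It is convenient to describe a matrix by its kernel.

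\begin{lemma}\label{lem:kernel}
Let $N\le\F_2^n$ be a nonzero subspace with no vector of Hamming weight $1$. Let $u_1,\dots,u_m$, where $m\ge2$, be linearly independent modulo $N$. There is a binary matrix $G$ with $n$ nonzero columns and $k=n-\dim N$ independent rows with the following property. For $j\le m$, a set is a recovery set for object $j$ if and only if it contains the support of a vector in $u_j+N$.
\end{lemma}

\begin{proof}
Take the matrix of a linear surjection $\F_2^n\to\F_2^k$ that has kernel $N$ and maps $u_j$ to $e_j$.
\end{proof}

The construction uses the crossing rows and columns of a grid, as does the classical gap example for edge-disjoint paths~\cite{GVY}. Enlarging the kernel halves the dimension.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:A}, part 2]
We may assume $k\ge3$. Let $Q\ge2$ be the largest even integer with $Q^2/2+1\le k$, and arrange $n=Q^2$ servers in a square. Let $a_1,\dots,a_Q$ and $b_1,\dots,b_Q$ be the indicator vectors of its rows and columns. Over $\F_2$ we have $a_i\cdot a_j=b_i\cdot b_j=0$ and $a_i\cdot b_j=1$ for all $i,j$.

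The space $T=\{a_1,b_1\}^\perp$ has dimension $n-2$. The vectors $a_1+a_i$ and $b_1+b_i$ span a self-orthogonal subspace of $T$, which contains the all-one vector $\mathbf 1$. Extend it to a maximal self-orthogonal subspace $N$ of $T$. Every $z\in T\cap N^\perp$ satisfies $z\cdot z=z\cdot\mathbf1=0$, and so lies in $N$ by maximality. Hence $\dim N\ge n-2-\dim N$, that is, $n-\dim N\le n/2+1\le k$.

All vectors of $N$ have even weight, and none of $a_1$, $b_1$, $a_1+b_1$ lies in $T$. We can thus apply Lemma~\ref{lem:kernel} with $u_1=a_1$ and $u_2=b_1$. Giving rate $1/2$ to each row and each column of the square shows that $\frac Q2(e_1+e_2)\in\Lambda(G)$. Every vector of $a_1+N$ has inner product $1$ with every vector of $b_1+N$, so their supports meet and $e_1+e_2\notin\Lambda_1(G,1)$. By Remark~\ref{rem:witness},
\[
\Gamma_2(k,1)\ge Q/2>\sqrt{(k-1)/2}-1\ge\sqrt{k/2}-2.\qedhere
\]
\end{proof}

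\section{The Number of System Uses}\label{sec:uses}

This section completes the proof of Theorem~\ref{thm:B}. We first record what the theorem says about the speed at which the one-shot regions approach $\Lambda(G)$.

\begin{corollary}
As $k\to\infty$, the following hold, both for $\Gamma$ and for $\Gamma_2$.
\begin{enumerate}
\item For fixed $\gamma>1$, the smallest $s$ with $\Gamma(k,s)\le\gamma$ is $(1+o(1))\ln k/\varphi(\gamma)$.
\item If $s/\ln k\to\infty$ and $s=k^{o(1)}$, then $\Gamma(k,s)=1+(1+o(1))\sqrt{2\ln k/s}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and let $k$ be large. For $s=\lceil(1+\varepsilon)\ln k/\varphi(\gamma)\rceil$, the upper bound in Theorem~\ref{thm:B} is less than $\varphi(\gamma)$. For $2\le s\le(1-\varepsilon)\ln k/\varphi(\gamma)$, the lower bound exceeds $\varphi(\gamma)$. Theorem~\ref{thm:A} excludes $s=1$. This proves the first part. In the second part, both bounds of Theorem~\ref{thm:B} equal $(1+o(1))\ln k/s$, and $\varphi(1+x)\sim x^2/2$ as $x\to0$.
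\end{proof}

The intended recovery sets of our code will be the supports of the rows of a sparse random matrix. Sums of rows give further recovery sets, and the next lemma shows that using them does not make an overload less likely.

\begin{lemma}\label{lem:ball}
Let $A\in\F_2^{m\times d}$ have rank $m$. Let $h\in\F_2^d$ have independent entries, each equal to $1$ with probability $\beta\le1/2$. Then $Ah^\top$ has Hamming weight greater than $s$ with probability at least $\PP(\mathrm{Bin}(m,\beta)>s)$.
\end{lemma}

\begin{proof}
Choose $m$ independent columns of $A$. Let $h'\in\F_2^m$ consist of the corresponding entries of $h$, and condition on all other entries. The map $h'\mapsto Ah^\top$ is then a bijection. So the set of those $h'$ whose image has weight at most $s$ has the same size as the Hamming ball of radius $s$ around $0$. The probability of a value of $h'$ does not increase with its weight. Among all sets of this size, the ball therefore has the largest probability, namely $\PP(\mathrm{Bin}(m,\beta)\le s)$.
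\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:B}]
Put $L=s\ln k$, so that $L>s\ge2$. The constant $C\ge3$ will be fixed below. We may assume $\ln k>C\ln L$, and we define $\gamma>1$ by
\begin{equation}\label{eq:gamma}
k=L^Ce^{(s+2)\varphi(\gamma)}.
\end{equation}
We have to show that $\Gamma_2(k,s)\ge\gamma$. Let
\[
m=s^2,\qquad\beta=\frac1{(s+1)\gamma},\qquad Q=\Bigl\lceil\frac{6\ln k}\beta\Bigr\rceil .
\]
Note that $k\ge L^3\ge2m$ and $(1+1/s)m\beta=s/\gamma$. Let $H'$ be a random binary $mQ\times(k-m)$ matrix whose entries are independent and equal to $1$ with probability $\beta$. We claim that, with positive probability, it has both of the following properties.
\begin{enumerate}
\item[(i)] Every column of $H'$ has Hamming weight at most $Qs/\gamma$.
\item[(ii)] For every $A\in\F_2^{m\times mQ}$ of rank $m$, some column of $AH'$ has Hamming weight greater than $s$.
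\end{enumerate}

A column has expected weight $\mu=mQ\beta\ge6s^2\ln k$, and $Qs/\gamma=(1+1/s)\mu$. By the Chernoff bound \cite[Theorem~4.4]{MU}, its weight exceeds $(1+1/s)\mu$ with probability at most $e^{-\mu/(3s^2)}\le k^{-2}$. Hence (i) fails with probability at most $1/k\le1/3$.

For (ii), let $\pi=\binom m{s+1}\beta^{s+1}(1-\beta)^{m-s-1}$. By Lemma~\ref{lem:ball} and a union bound over $A$, property (ii) fails with probability at most $2^{m^2Q}e^{-\pi k/2}$. We estimate $\pi$ using
\[
\binom m{s+1}\ge\frac{(m-s)^{s+1}}{(s+1)!},\qquad
(s+1)!\le e(s+1)\Bigl(\frac{s+1}e\Bigr)^{s+1},\qquad
(1-\beta)^m\ge e^{-m\beta/(1-\beta)}\ge e^{-s/\gamma}.
\]
This gives
\[
\pi\ge\frac1{e(s+1)}\Bigl(\frac{s(s-1)}{(s+1)^2}\Bigr)^{s+1}\Bigl(\frac e\gamma\Bigr)^{s+1}e^{-s/\gamma}\ge\frac cs\,e^{-(s+1)\varphi(\gamma)}
\]
for an absolute constant $c>0$, since the second factor is positive for $s\ge2$ and tends to $e^{-3}$. By~\eqref{eq:gamma} and $e^{\varphi(\gamma)}\ge\gamma/e$, we get $\pi k\ge cL^{C-1}\gamma/e$. On the other hand, $Q\le10L\gamma$ and so $m^2Q\le10L^5\gamma$. As $L>2$, a sufficiently large absolute constant $C$ ensures $\pi k/2\ge2m^2Q$. Then (ii) fails with probability at most $e^{-m^2Q}<1/2$, which proves the claim.

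Fix $H'$ satisfying (i) and (ii), and let $H=(\mathrm{Id}_{mQ}\mid H')$. This matrix has $n=mQ+k-m$ columns. Divide its rows into $m$ groups and denote them by $y_{j,a}$, with $j\in[m]$ and $a\in[Q]$. Let $N$ be the span of all $y_{j,1}+y_{j,a}$, and let $u_j=y_{j,1}$. The rows of $H$ are independent, so $\dim N=m(Q-1)$ and the $u_j$ are independent modulo $N$. Every nonzero vector of $N$ has at least two nonzero entries in the identity block. Lemma~\ref{lem:kernel} therefore gives a matrix $G\in\F_2^{k\times n}$.

Let $\lambda=(e_1+\dots+e_m)/s$. For each $j\in[m]$ and $a\in[Q]$, serve object $j$ at rate $\gamma/(sQ)$ from the support of $y_{j,a}$. No server is overloaded, by (i) and because $Qs/\gamma\ge1$. Hence $\gamma\lambda\in\Lambda(G)$.

Now choose any recovery set for each object $j\in[m]$. It contains the support of a vector $c_jH$, where $c_j\in\F_2^{mQ}$ has odd weight on the $j$-th group and even weight on every other group. The vectors $c_1,\dots,c_m$ are thus linearly independent. Applying (ii) to the matrix with these rows, we find a server that lies in more than $s$ of the chosen sets. So $\lambda\notin\Lambda_1(G,s)$, and $\Gamma_2(k,s)\ge\gamma$ by Remark~\ref{rem:witness}.
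\end{proof}

We close with two points that our results leave open. Theorem~\ref{thm:A} determines $\Gamma(k,1)$ asymptotically only up to a factor $\sqrt2$. Moreover, the lower bound of Theorem~\ref{thm:B} gives no information once $s\ge k^{1/C}$, and we have not determined the order of $\Gamma(k,s)-1$ in that range.

\begin{thebibliography}{99}

\bibitem{aktas} M.~Akta\c{s}, G.~Joshi, S.~Kadhe, F.~Kazemi, and E.~Soljanin. Service rate region: A new aspect of coded distributed system design. \emph{IEEE Trans. Inform. Theory}, 67, 2021.

\bibitem{AKRS} G.~N. Alfarano, A.~B. K\i l\i\c{c}, A.~Ravagnani, and E.~Soljanin. The service rate region polytope. arXiv:2303.04021, 2023.

\bibitem{BK} A.~A. Bencz\'ur and D.~R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. \emph{SIAM J. Comput.}, 44, 2015.

\bibitem{CKS} C.~Chekuri, S.~Khanna, and F.~B. Shepherd. An $O(\sqrt n)$ approximation and integrality gap for disjoint paths and unsplittable flow. \emph{Theory of Computing}, 2:137--146, 2006.

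\bibitem{CDM} R.~Cramer, I.~Damg\aa rd, and U.~Maurer. General secure multi-party computation from any linear secret-sharing scheme. In \emph{EUROCRYPT}, 2000.

\bibitem{edmonds} J.~Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. \emph{J. Res. Nat. Bur. Standards}, 69B:73--77, 1965.

\bibitem{GVY} N.~Garg, V.~V. Vazirani, and M.~Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. \emph{Algorithmica}, 18, 1997.

\bibitem{HS} D.~G. Harris and A.~Srinivasan. The Moser--Tardos framework with partial resampling. \emph{J. ACM}, 66, 2019. arXiv:1406.5943.

\bibitem{ishai} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Batch codes and their applications. In \emph{STOC}, 2004.

\bibitem{kazemi} F.~Kazemi, E.~Karimi, E.~Soljanin, and A.~Sprintson. A combinatorial view of the service rates of codes problem, its equivalence to fractional matching and its connection with batch codes. arXiv:2001.09146, 2020.

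\bibitem{LLRS} T.~Leighton, C.-J. Lu, S.~Rao, and A.~Srinivasan. New algorithmic aspects of the Local Lemma with applications to routing and partitioning. \emph{SIAM J. Comput.}, 31, 2001.

\bibitem{lyDesigns} H.~Ly and E.~Soljanin. Maximal achievable service rates of codes and connections to combinatorial designs. arXiv:2506.16983, 2025.

\bibitem{lyMDS} H.~Ly and E.~Soljanin. Service rate regions of MDS codes \& fractional matchings in quasi-uniform hypergraphs. arXiv:2504.17244, 2025.

\bibitem{lyRM} H.~Ly, E.~Soljanin, and V.~Lalitha. On the service rate region of Reed--Muller codes. arXiv:2501.13105, 2025.

\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{MU} M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.

\bibitem{quanrud} K.~Quanrud. Quotient sparsification for submodular functions. In \emph{SODA}, 2024.

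\bibitem{RT} P.~Raghavan and C.~D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7, 1987.

\bibitem{RV} S.~Rao and A.~Vardy. Lower bound on the redundancy of PIR codes. arXiv:1605.01869, 2016.

\bibitem{yadav} M.~Yadav, P.~Choudhary, and M.~Bhaintwal. Bounds on the service rates of linear codes and their connections to combinatorial designs. arXiv:2610.26683, 2026.

\end{thebibliography}

\appendix

\section{Matroids and Reed--Muller Codes}

A finite list of vectors defines a matroid, in which the rank of a subset is the dimension of its span. We use the following base packing theorem.

\begin{theorem}[Edmonds~\cite{edmonds}]\label{thm:edmonds}
A matroid with finite ground set $A$ and rank function $\rho$ has $j$ pairwise disjoint bases if and only if $|A\setminus A'|\ge j(\rho(A)-\rho(A'))$ for all $A'\subseteq A$.
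\end{theorem}

The \textbf{Reed--Muller code} $\mathrm{RM}(r,M)$ consists of the functions $\F_2^M\to\F_2$ given by polynomials of degree at most $r$. It contains the indicator function of every affine subspace of codimension $r$. For $r<M$, all its words have even weight and its dual is $\mathrm{RM}(M-r-1,M)$; see \cite[Chapter~13]{MS}.

\end{document}
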